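\documentclass[10pt]{amsart}
\usepackage{amssymb,amsmath,amsfonts,mathrsfs,dsfont,hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\sff}{\mathsf{f}}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\GG}{\mathscr{G}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\jx}{\langle x\rangle}
\newcommand{\jz}{\langle z\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\newtheorem{rmk}{Remark}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}

\begin{document}
\title[Sharp sampling thresholds for measurable feedback]{Sharp sampling thresholds for linear plants with small input noise and bounded measurable feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a controllable linear plant with white noise of size $\eps$ in its input channels, under a bounded feedback law which is only assumed to be measurable. We ask how short the sampling period $\delta$ must be for a sample-and-hold implementation to reproduce the continuously controlled system, on finite time intervals, as $\eps\searrow0$. In state dimension at least two, the two systems have the same zero-noise limits for every such feedback if and only if $\delta=o(\eps^{\max\{4,4r-1\}})$, where $r$ is the controllability index. They can then be coupled to within $o(\eps)$. If $\delta$ is of larger order than this power, one fixed feedback drives them, along a sequence of noise levels, to two different deterministic trajectories. For sampling at Poisson times, the threshold is $\eps^4$ whatever the value of $r$. Large deviation principles pass between the two systems under the weaker condition $\delta=o(\eps^{2r})$, or $\delta=o(\eps^2)$ for Poisson sampling. These conditions are sharp for uniformly bounded feedback laws which may depend on $\eps$.
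\end{abstract}

\maketitle

\section{Introduction}

A feedback law is commonly designed in continuous time and then run on a digital device, which reads the state every $\delta$ units of time and holds the input constant in between. This practice rests on the expectation that, for small $\delta$, the sampled loop behaves like the continuous one. When the plant is also subject to white noise of small size $\eps$, what counts as small for $\delta$ depends on $\eps$.

Dhama and Pahlajani \cite{DP1} determined this dependence for linear feedback. The sampled loop converges to the ideal trajectory however $\eps$ and $\delta$ vanish, and sampling is visible in the fluctuations, as an effective drift, once $\delta$ is comparable to $\eps$. The same picture has been obtained for nonlinear systems \cite{DP2}, uniformly in time \cite{DS}, and for sampling at renewal times \cite{IK}. These works assume regular coefficients and expand about the solution of the noiseless ordinary differential equation ({\sc ode}).

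Many feedback laws are not regular: relays, bang-bang optimal controls and quantized controllers are all discontinuous. The noiseless {\sc ode} may then have many solutions, or no classical one, while the stochastic differential equation ({\sc sde}) remains well posed. Its zero-noise limits, fluctuations and large deviations have been studied under various assumptions \cite{BB,BOQ,FMP,SK,BDE,CS}, but no description of them is available for a general measurable feedback. The basic design question makes sense nonetheless. \emph{How fast must one sample so that the digital loop does whatever the continuous loop does?}

In the present work, we answer this question for the class of all bounded measurable feedback laws, for controllable linear plants of dimension at least two with noise in the input channels. For periodic sampling, the critical period is $\eps^4$ if the controllability index $r$ equals one, and $\eps^{4r-1}$ otherwise; for a double integrator it is $\eps^7$. Below this threshold, the two loops have the same zero-noise limits and the same fluctuations. At or above it, there are feedback laws for which they follow macroscopically different trajectories along a sequence of noise levels. Randomizing the clock removes the dependence on $r$: for Poisson sampling the threshold is always $\eps^4$. We also find the corresponding thresholds for large deviations, whose sharpness we prove for $\eps$-dependent feedback. All of these are worst-case thresholds, and a particular feedback may tolerate much slower sampling.

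The exponents arise as follows. A bounded input and the noise have comparable effects over a time $\eps^2$. The sampler misrepresents the feedback only over times shorter than a certain resolution time $\theta$, and this perturbs the transition density over a window of length $\eps^2$ by a relative amount $\sqrt\theta/\eps$. Over $\eps^{-2}$ windows these errors add \emph{in squares}, giving $\theta/\eps^4$. One might expect $\theta=\delta$. However, a coordinate which the noise reaches only after $r-1$ integrations acts as a clock, accurate to within $\eps t^{r-1/2}$ over a time $t$. The feedback can use this clock to resonate with a periodic sampler until $\eps t^{r-1/2}$ reaches $\delta$.

Mathematically, the closest results concern Euler schemes with irregular drift at a fixed noise level. For nondegenerate noise and bounded measurable drift, Bencheikh and Jourdain \cite{BJ} proved that the one-time marginals converge in total variation at rate $\sqrt\delta$, and Jourdain and Menozzi \cite{JM} obtained pointwise estimates on densities. Hao, L\^e and Ling \cite{HLL} proved order $1/2$ for kinetic equations. Their scheme evaluates the drift along the free flow between grid points, which a zero-order hold does not do. Our estimate on a single window follows \cite{BJ,JM} in comparing Duhamel expansions. What is added is the treatment of the hold for arbitrary $r$, the sharp dependence on $\eps$, and the converse results. Small-noise diffusions with regular drift have been compared with their Euler schemes in statistics \cite{MN,Ma}. The counterexamples use the stochastic Stokes drift of Jansons and Lythe \cite{JL}, and the idea that Poisson sampling prevents aliasing goes back to Shapiro and Silverman \cite{SS}.

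Section \ref{S:Results} formulates the problem and states the results. The positive results are proved in Section \ref{S:Comparison} and their converses in Section \ref{S:Separation}. Section \ref{S:Example} specializes to an inverted pendulum, and Section \ref{S:Conclusions} lists some remaining questions.

\section{Problem Statement and Results}\label{S:Results}

Let $A\in\BR^{n\times n}$ and $B\in\BR^{n\times m}$. We assume throughout that $(A,B)$ is controllable, with controllability index
\[
r\triangleq\min\{j\ge1:\operatorname{rank}[B,AB,\dots,A^{j-1}B]=n\}.
\]
By a \emph{feedback} we mean a bounded Borel map $\kappa:\BR^n\to\BR^m$. Let $W$ be an $m$-dimensional Brownian motion and let $\eps,\delta\in(0,1)$. The \emph{continuous loop} is
\begin{equation}\label{E:cont}
X^\eps_t=x_0+\int_0^t\left[AX^\eps_s+B\kappa(X^\eps_s)\right]ds+\eps BW_t .
\end{equation}
By Girsanov's theorem, \eqref{E:cont} has a weak solution, which is unique in law and Markov.

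Samples are taken at times $0=t_0<t_1<\cdots$, with gaps $\Delta_k\triangleq t_{k+1}-t_k$. In \emph{periodic sampling}, $\Delta_k=\delta$. In \emph{Poisson sampling}, the gaps are exponential with mean $\delta$, independent of each other and of $W$. With $\pi(t)\triangleq\max\{t_k:t_k\le t\}$, the \emph{sampled loop} is
\begin{equation}\label{E:samp}
X^{\eps,\delta}_t=x_0+\int_0^t\left[AX^{\eps,\delta}_s+B\kappa(X^{\eps,\delta}_{\pi(s)})\right]ds+\eps BW_t .
\end{equation}
Probabilities include the average over the sampling times. We write $\|y\|_T\triangleq\sup_{0\le t\le T}|y_t|$, and define the \emph{resolution time}
\begin{equation}\label{E:theta}
\theta=\theta(\eps,\delta)\triangleq\begin{cases}(\delta/\eps)^{2/(2r-1)}&\text{for periodic sampling with $r\ge2$,}\\ \delta&\text{otherwise.}\end{cases}
\end{equation}
Note that $\theta\ge\delta$. Our first result compares the two loops on a grid of mesh about $\eps^2$, uniformly over all feedbacks of a given size.

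\begin{thm}\label{T:main}
Let $K,T>0$ and $\alpha\ge2$. There exist $c\in(0,1/4]$ and $C>0$, depending only on $A,B,K,T,|x_0|$ and $\alpha$, such that the following holds whenever $|\kappa|\le K$ and $\theta\le c\eps^2$. Put $\tau\triangleq\delta\lfloor\eps^2/\delta\rfloor$ and $N\triangleq\lceil T/\tau\rceil$, and let $\mu^\eps$ and $\mu^{\eps,\delta}$ be the laws of $(X^\eps_{j\tau})_{1\le j\le N}$ and $(X^{\eps,\delta}_{j\tau})_{1\le j\le N}$. These laws are equivalent, and
\begin{equation}\label{E:renyi}
\max\left\{\int\Big(\frac{d\mu^{\eps,\delta}}{d\mu^\eps}\Big)^\alpha d\mu^\eps,\ \int\Big(\frac{d\mu^{\eps}}{d\mu^{\eps,\delta}}\Big)^\alpha d\mu^{\eps,\delta}\right\}\le\exp\left(C\theta/\eps^4\right).
\end{equation}
Moreover, the two loops can be coupled so that
\begin{equation}\label{E:coupling}
\BP\left(\|X^{\eps,\delta}-X^\eps\|_T>\eps^2\log(1/\eps)\right)\le C\sqrt\theta/\eps^2+C\eps .
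\end{equation}
\end{thm}

Now let $\delta=\delta_\eps\to0$ as $\eps\searrow0$. As in \cite{DP1} we distinguish three regimes, but with a different ratio:
\[
\cc\triangleq\lim_{\eps\searrow0}\theta/\eps^4\ \begin{cases}=0&\text{Regime 1,}\\ \in(0,\infty)&\text{Regime 2,}\\ =\infty&\text{Regime 3.}\end{cases}
\]
Everything below also holds when $\eps$ runs through a sequence, so nothing is lost by assuming that the limit exists.

\begin{thm}\label{T:R1}
In Regime 1, for every feedback, initial state and $T>0$, the two loops can be coupled so that $\eps^{-1}\|X^{\eps,\delta}-X^\eps\|_T\to0$ in probability. In particular, along any sequence $\eps\searrow0$, if one of $X^\eps$, $X^{\eps,\delta}$ converges in law in $C([0,T];\BR^n)$, then the other has the same limit. The same is true of $(X^\eps-x^\eps)/\eps$ and $(X^{\eps,\delta}-x^\eps)/\eps$, for any deterministic continuous paths $x^\eps$.
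\end{thm}

Outside Regime 1, the conclusion fails at leading order, for every plant of dimension at least two.

\begin{thm}\label{T:R23}
Let $n\ge2$.
\begin{enumerate}
\item[(i)] In Regime 3, there exist a feedback $\kappa$ which does not depend on $\eps$, an initial state, a time $T>0$, distinct deterministic paths $\gamma,\gamma'\in C([0,T];\BR^n)$, and a sequence $\eps\searrow0$ along which $X^\eps\to\gamma$ and $X^{\eps,\delta}\to\gamma'$ in probability.
\item[(ii)] In Regime 2, for every $\eta>0$, there exist such objects and numbers $\rho_\eps\to0$ for which, along the sequence,
\[
\BP(\|X^\eps-\gamma\|_T\le\rho_\eps)\ge1-\eta,\qquad\BP(\|X^{\eps,\delta}-\gamma'\|_T\le\rho_\eps)\ge1-\eta .
\]
\end{enumerate}
\end{thm}

The exponential rates of rare events are less sensitive to sampling.

\begin{thm}\label{T:LD}
Let the feedback $\kappa_\eps$ depend on $\eps$, subject to $\sup_{\eps,x}|\kappa_\eps(x)|<\infty$.
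\begin{enumerate}
\item[(i)] Suppose that $\theta=o(\eps^2)$. If one of $X^\eps$, $X^{\eps,\delta}$ satisfies a large deviation principle in $C([0,T];\BR^n)$ with speed $\eps^{-2}$ and a good rate function, then so does the other, with the same rate function.
\item[(ii)] Suppose that $n\ge2$ and $\limsup\theta/\eps^2>0$. Then there exist such a family $\kappa_\eps$, an initial state, constants $T,\rho,c>0$, a path $\gamma'$, and a sequence $\eps\searrow0$ along which
\[
\BP(\|X^{\eps,\delta}-\gamma'\|_T\le\rho)\ge1/2,\qquad\BP(\|X^\eps-\gamma'\|_T<2\rho)\le e^{-c/\eps^2}.
\]
In particular, the two loops have no common rate function.
\end{enumerate}
\end{thm}

In terms of $\delta$, the conditions read as follows.
\[
\begin{array}{l|c|c}
&\text{limits and fluctuations}&\text{large deviations}\\ \hline
\text{periodic, }r=1&\delta=o(\eps^4)&\delta=o(\eps^2)\\
\text{periodic, }r\ge2&\delta=o(\eps^{4r-1})&\delta=o(\eps^{2r})\\
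\text{Poisson, any }r&\delta=o(\eps^4)&\delta=o(\eps^2)
\end{array}
\]

\begin{rmk}\label{R:source}
The positive results apply to $dX=(AX+B_0u)\,dt+\eps B\,dW$ whenever the range of $B_0$ lies in that of $B$, since a bounded input $B_0\kappa_0$ can then be written as $B\kappa$. In particular, they apply with $r=1$ to the model of \cite{DP1} with its linear feedback replaced by any bounded measurable one. The Brownian measurement error $\eps V$ of that model is included by taking $(X,\eps V)$ as the state.
\end{rmk}

\begin{rmk}
The bound \eqref{E:coupling} and Theorem \ref{T:R1} extend to the nonlinear plant $dX=[AX+BF(X,u)]\,dt+\eps B\,dW$, where $F$ is bounded, Borel, and Lipschitz in $x$ uniformly in $u$. Indeed, its continuous loop is \eqref{E:cont} with feedback $F(x,\kappa(x))$. By Girsanov's theorem, the relative entropy between its sampled loop and \eqref{E:samp} with this feedback is at most $C\eps^{-2}\int_0^T\BE|X_t-X_{\pi(t)}|^2dt\le C(\delta^2/\eps^2+\delta)$. For $\delta\le\eps^2$, this adds at most $C\sqrt\delta$ to \eqref{E:coupling}.
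\end{rmk}

\section{Comparison of the two loops}\label{S:Comparison}

In this section we prove Theorems \ref{T:main}, \ref{T:R1} and \ref{T:LD}(i). They rest on Proposition \ref{P:window}, which concerns a single window of length $\tau$ and which we reach through four lemmas. We assume that $|\kappa|\le K$ and $\theta\le\eps^2/4$, so that $3\eps^2/4\le\tau\le\eps^2$, and we put
\[
\chi\triangleq\sqrt\theta/\eps,\qquad\jx\triangleq1+|x| .
\]
Start both loops at $x\in\BR^n$, and let $p_t$ and $q_t$ be the densities of $X^\eps_t$ and $X^{\eps,\delta}_t$. They exist and are positive by Girsanov's theorem and controllability. For Poisson sampling, we allow the input on $[0,t_1)$ to be any random vector $u$, with $|u|\le K$, which is independent of $W$ and of the sampling times. Constants $c,C>0$ never depend on $\eps,\delta,x$, and depend on $\kappa$ only through $K$.

\begin{pro}\label{P:window}
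For every $\alpha\in\BR$ there exists $C>0$, depending only on $A,B,K,\alpha$, such that
\[
\int(q_\tau/p_\tau)^\alpha p_\tau\,dy\le1+C\jx^2\chi^2 .
\]
\end{pro}

Let $\Gamma_t\triangleq\int_0^te^{vA}BB^\top e^{vA^\top}dv$ be the controllability Gramian. The first bound in the next lemma is due to Seidman \cite{Se}.

\begin{lem}\label{L:gram}
For $0<t\le1$ and $0\le v\le2t$, we have
\[
|\Gamma_t^{-1/2}|\le Ct^{1/2-r},\qquad|\Gamma_t^{-1/2}e^{vA}B|+t|\Gamma_t^{-1/2}Ae^{vA}B|\le Ct^{-1/2},\qquad\Gamma_{2t}\le C\Gamma_t .
\]
\end{lem}

\begin{proof}
For $\xi\in\BR^n$, let $f(v)\triangleq\xi^\top e^{vA}B$ and $S\triangleq\sum_{j<r}t^j|\xi^\top A^jB|$. By the definition of $r$, $S\ge c|\xi|t^{r-1}$. If $P$ is the Taylor polynomial of $f$ of degree $r-1$, then $|f-P|+t|f'-P'|\le C|\xi|t^r\le CtS$ on $[0,2t]$. Hence $|f|+t|f'|\le CS$ there. Equivalence of norms on polynomials of degree less than $r$ gives $\int_0^t|P|^2\ge ctS^2$. It follows that $\xi^\top\Gamma_t\xi=\int_0^t|f|^2\ge ctS^2$ for small $t$. For $t$ bounded away from zero, the same holds since $\Gamma_t$ is positive definite. The three assertions follow.
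\end{proof}

Let $g^\lambda_t(z,\cdot)$ be the Gaussian density with mean $e^{tA}z$ and covariance $\lambda\eps^2\Gamma_t$. Thus $g_t\triangleq g_t^1$ is the transition density of the plant with zero input. For a function $f$ and a kernel $Q$, write $fQ\triangleq\int f(z)Q(z,\cdot)\,dz$; then $g^\lambda_s(x,\cdot)g^\lambda_t=g^\lambda_{s+t}(x,\cdot)$. For $0<\Delta\le t$ and $|u|\le K$, define
\[
H_t(z,y)\triangleq B\kappa(z)\cdot\nabla_zg_t(z,y),\qquad
Q^u_{\Delta,t}(z,y)\triangleq g_t\Big(z+\int_0^\Delta e^{-vA}Bu\,dv,\,y\Big)-g_t(z,y).
\]
The second kernel is the change in the density at time $t$ caused by holding the input $u$ on $[0,\Delta)$. We drop the superscript when $u=\kappa(z)$. Finally, put
\[
h(t)\triangleq\frac1{\eps\sqrt t},\qquad\varpi(t)\triangleq\min\{1,\theta/t\},\qquad\text{so that}\quad\int_0^\infty h\varpi\,dt=4\chi .
\]

\begin{lem}\label{L:kernels}
Fix $\lambda>1$. For $0<\Delta\le t\le\eps^2$,
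\begin{equation}\label{E:kern}
|H_t|+\Delta^{-1}|Q^u_{\Delta,t}|\le Ch(t)g^\lambda_t,\qquad|Q_{\Delta,t}-\Delta H_t|\le C(\Delta^2/t)h(t)g_t^\lambda .
\end{equation}
For periodic sampling and $0<t<t'\le\min\{t+\delta,\eps^2\}$, there is a probability measure $\sm$ on $[t,t']$ such that, for all $z$,
\begin{equation}\label{E:time}
|g_{t'}-g_t|(z,\cdot)+h(t)^{-1}|H_{t'}-H_t|(z,\cdot)\le C\jz\varpi(t)\int g^\lambda_v(z,\cdot)\,\sm(dv).
\end{equation}
\end{lem}

\begin{proof}
Let $\phi^\lambda_t\triangleq g^\lambda_t(0,\cdot)$ and $|a|_t\triangleq\eps^{-1}|\Gamma_t^{-1/2}a|$. A linear change of variables shows that, for $j\le3$ and bounded $|a|_t$,
\begin{equation}\label{E:gauss}
|\partial_{a_1}\cdots\partial_{a_j}\phi^1_t(y+a)|\le C|a_1|_t\cdots|a_j|_t\,\phi_t^\lambda(y).
\end{equation}
The shift of the mean in $Q^u_{\Delta,t}$ is $a=\int_0^\Delta e^{(t-v)A}Bu\,dv$. Lemma \ref{L:gram} and the inequality $h(t)\le1/t$ give
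\[
|e^{tA}Bu|_t\le Ch(t),\qquad|a|_t\le C\Delta h(t)\le C\Delta/t,\qquad|a-\Delta e^{tA}Bu|_t\le C(\Delta^2/t)h(t).
\]
Taylor's formula now yields \eqref{E:kern}.

Next, $\partial_t\phi^1_t=\frac{\eps^2}2\sum_j\partial^2_{e^{tA}B_j}\phi^1_t$, where the $B_j$ are the columns of $B$. We differentiate $g_t(z,y)=\phi^1_t(y-e^{tA}z)$ and $H_t(z,y)=-e^{tA}B\kappa(z)\cdot\nabla\phi^1_t(y-e^{tA}z)$ in $t$, and use \eqref{E:gauss} and Lemma \ref{L:gram}, to get
\[
|\partial_tg_t|+h(t)^{-1}|\partial_tH_t|\le C\Big(\frac1t+\frac{|z|}{\eps t^{r-1/2}}\Big)g_t^\lambda .
\]
For periodic sampling,
\begin{equation}\label{E:clock}
\frac{\delta}{\eps t^{r-1/2}}\le\frac\theta t\qquad\text{for }\theta\le t\le\eps^2,
\end{equation}
because the left side equals $(\theta/t)^{r-1/2}$ if $r\ge2$, and $\delta h(t)$ if $r=1$. So for $t\ge\theta$, \eqref{E:time} holds with $\sm$ uniform. For $t<\theta$, we bound the terms at $t$ and $t'$ separately and let $\sm$ give mass $1/2$ to each endpoint.
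\end{proof}

We will use the following observation. Suppose that $f_t=R_t+\int_0^tf_sP_{t-s}\,ds$ on $(0,\eps^2]$, where $f_t$ is bounded in $L^1$ and $|P_t|\le Ch(t)g_t^\lambda$. Then
\begin{equation}\label{E:volterra}
|R_t|\le a\,g^\lambda_t(x,\cdot)\ \text{for all }t\quad\Longrightarrow\quad|f_t|\le Ca\,g^\lambda_t(x,\cdot)\ \text{for all }t.
\end{equation}
This follows by iteration, since the $j$-fold convolution of $h$ has integral $\pi^{j/2}/(j/2)!$ over $(0,\eps^2]$. Ito's formula, applied to the zero-input semigroup along $X^\eps$, gives
\begin{equation}\label{E:duhamel}
p_t=g_t(x,\cdot)+\int_0^tp_sH_{t-s}\,ds .
\end{equation}
Consequently, for every $\lambda>1$ and $t\le\eps^2$,
\begin{equation}\label{E:pbound}
p_t(z)\le Cg^\lambda_t(x,z),\qquad\jz p_t(z)\le C\jx g_t^\lambda(x,z).
\end{equation}
The second bound follows from the first with a smaller $\lambda$, since $|z|\le C|x|+C|z-e^{tA}x|_t$.

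\begin{lem}\label{L:poisson}
For Poisson sampling and $\lambda>1$, we have $|q_\tau-p_\tau|\le C\chi\,g^\lambda_\tau(x,\cdot)$.
\end{lem}

\begin{proof}
Condition on the sampling times, and switch the input on over one sampling interval after another. The interval starting at $t_k\in(0,t)$ changes the density at time $t$ by the conditional expectation of $Q_{\Delta_k\wedge(t-t_k),\,t-t_k}(X^{\eps,\delta}_{t_k},\cdot)$. Adding a sampling time at $s$ does not alter $X^{\eps,\delta}_s$, and the next gap is an independent exponential variable $\Delta$ of mean $\delta$. The Mecke formula \cite[Theorem 4.1]{LP} therefore gives
\[
q_t=g_t(x,\cdot)+\BE Q^u_{\Delta\wedge t,t}(x,\cdot)+\int_0^tq_s\bar Q_{t-s}\,ds,\qquad\bar Q_t\triangleq\delta^{-1}\BE Q_{\Delta\wedge t,t}.
\]
We have $\BE[\Delta\wedge t]=\delta(1-e^{-t/\delta})\le\sqrt{\delta t}$ and $\BE[(\Delta\wedge t)^2]\le\min\{\delta t,2\delta^2\}$. So \eqref{E:kern} yields
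\[
|\BE Q^u_{\Delta\wedge t,t}|\le C\chi g_t^\lambda,\qquad|\bar Q_t|\le Ch(t)g^\lambda_t,\qquad|\bar Q_t-H_t|\le Ch(t)\varpi(t)g_t^\lambda .
\]
Subtracting \eqref{E:duhamel}, we obtain $q_t-p_t=R_t+\int_0^t(q_s-p_s)\bar Q_{t-s}\,ds$, where
\[
R_t\triangleq\BE Q^u_{\Delta\wedge t,t}(x,\cdot)+\int_0^tp_s(\bar Q_{t-s}-H_{t-s})\,ds .
\]
By \eqref{E:pbound}, $|R_t|\le C\chi g^\lambda_t(x,\cdot)$, and \eqref{E:volterra} completes the proof.
\end{proof}

\begin{lem}\label{L:periodic}
For periodic sampling, $\lambda>1$ and $\jx\chi\le1$, we have $|q_\tau-p_\tau|\le C\jx\chi\,g^\lambda_\tau(x,\cdot)$.
\end{lem}

\begin{proof}
For $t\ll\theta$, the kernels $g^\lambda_t$ and $g^\lambda_{t+\delta}$ need not be comparable, so we dominate by mixtures. For an interval $J$, write $f\prec_Ja$ if $|f|\le\int g^\lambda_v(x,\cdot)\,\sm(dv)$ for some measure $\sm$ on $J\cap(0,\infty)$ of mass at most $a$. Such bounds can be added and integrated. If $f\prec_Ja$ and $|P|\le a'g^\lambda_t$, then $fP\prec_{J+t}aa'$.

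Let $t,t'$ be as in \eqref{E:time}. By \eqref{E:time} and \eqref{E:pbound},
\begin{equation}\label{E:pH}
p_s(H_{t'}-H_t)\prec_{[s+t,s+t']}C\jx h(t)\varpi(t).
\end{equation}
By \eqref{E:duhamel},
\[
p_{t'}-p_t=(g_{t'}-g_t)(x,\cdot)+\int_0^tp_s(H_{t'-s}-H_{t-s})\,ds+\int_t^{t'}p_sH_{t'-s}\,ds .
\]
Applying \eqref{E:time}, \eqref{E:pH} and \eqref{E:kern} to the three terms, we get
\begin{equation}\label{E:pp}
p_{t'}-p_t\prec_{[t,t']}C\jx(\varpi(t)+\chi)\le C\jx\sqrt{\theta/t}.
\end{equation}

Now let $t=k\delta\le\tau$. Switching on the input interval by interval gives
\[
q_t=g_t(x,\cdot)+Q_{\delta,t}(x,\cdot)+\sum_{j=1}^{k-1}q_{j\delta}Q_{\delta,t-j\delta}.
\]
Hence $d_k\triangleq q_{k\delta}-p_{k\delta}$ satisfies $d_k=R_k+\sum_{j=1}^{k-1}d_jQ_{\delta,t-j\delta}$, where
\begin{align*}
R_k&\triangleq Q_{\delta,t}(x,\cdot)-\int_0^\delta p_sH_{t-s}\,ds+\sum_{j=1}^{k-1}p_{j\delta}\left(Q_{\delta,t-j\delta}-\delta H_{t-j\delta}\right)\\
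&\qquad+\int_\delta^t\left[p_{\pi(s)}(H_{t-\pi(s)}-H_{t-s})+(p_{\pi(s)}-p_s)H_{t-s}\right]ds .
\end{align*}
By \eqref{E:kern} and the convergence of $\sum j^{-3/2}$, the first line is at most $C(\sqrt\delta/\eps)g^\lambda_t(x,\cdot)$ in absolute value. By \eqref{E:pH}, \eqref{E:pp} and $\pi(s)\ge s/2$, the second line is
\[
\prec_{[t-\delta,t]}C\jx\int_0^th(t-s)\left(\varpi(t-s)+\sqrt{\theta/s}\right)ds\le C\jx\chi .
\]
Thus $a_k\triangleq\inf\{a:d_k\prec_{[(k-1)\delta,k\delta]}a\}$ is finite, and
\[
a_k\le C\jx\chi+C\sum_{j=1}^{k-1}\delta h((k-j)\delta)\,a_j .
\]
Multiply by $e^{-\Lambda k\delta/\eps^2}$ and note that $\sum_{j\ge1}\delta h(j\delta)e^{-\Lambda j\delta/\eps^2}\le\sqrt{\pi/\Lambda}$. Taking $\Lambda$ to be a large constant, we conclude that $a_k\le C\jx\chi$ for $k\delta\le\tau$.

It remains to remove the mixture at time $\tau$. For $v\in[\tau-\delta,\tau]$, Lemma \ref{L:gram} and \eqref{E:clock} give
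\[
\Gamma_v\le\Gamma_\tau\le C\Gamma_v,\qquad|e^{\tau A}x-e^{vA}x|_\tau\le C|x|\theta/\tau\le C|x|\chi^2\le C .
\]
Therefore $g^\lambda_v(x,\cdot)\le Cg^{\lambda'}_\tau(x,\cdot)$ for any fixed $\lambda'>\lambda$. Since $\lambda>1$ was arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:window}]
Write $p,q,g,g^\lambda$ for the densities at time $\tau$. Under the zero-input law, $p/g$ and $q/g$ are conditional expectations of exponential martingales whose exponents have quadratic variation at most $K^2\tau/\eps^2\le K^2$. By Jensen's inequality, every fixed positive or negative power of $p/g$ and $q/g$ has $g$-integral bounded by a constant. H\"older's inequality then gives $\int(q/p)^\alpha p\le C$, which suffices if $\jx\chi>1$.

Suppose that $\jx\chi\le1$, and put $R\triangleq q/p$. Taylor's formula gives
\[
R^\alpha\le1+\alpha(R-1)+C(R-1)^2(1+R^{\alpha-2}).
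\]
The linear term has $p$-integral zero. By Lemmas \ref{L:poisson} and \ref{L:periodic},
\[
\int R^\alpha p\le1+C\jx^2\chi^2\int(g^\lambda/g)^2\,(g/p)\,(1+R^{\alpha-2})\,g .
\]
For $\lambda=5/4$, the integral $\int(g^\lambda/g)^4g$ is finite and depends only on $n$. H\"older's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorems \ref{T:main} and \ref{T:R1}]
Let $(x_j)$ be the coordinates on $(\BR^n)^N$. Then $d\mu^{\eps,\delta}/d\mu^\eps=\prod_{j<N}R_j$, where $R_j$ is the ratio of the conditional densities of $x_{j+1}$ given $x_0,\dots,x_j$. Proposition \ref{P:window} applies to $R_j$ with $x=x_j$. For periodic sampling, this is because $j\tau$ is a sampling time. For Poisson sampling, it follows from the lack of memory of the gaps, with $u$ the input being held at time $j\tau$.

Thus, for any real $\alpha$, the product $\prod_{j<N}R_j^{2\alpha}\exp(-C\chi^2\langle x_j\rangle^2)$ has $\mu^\eps$-mean at most one. Also $N\le C/\eps^2$ and $\|X^\eps\|_{T+1}\le C(1+\eps\|W\|_{T+1})$. By the Cauchy--Schwarz inequality,
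\[
\Big(\int\prod_{j<N}R_j^\alpha\,d\mu^\eps\Big)^2\le\BE\exp\Big(C\chi^2\sum_{j<N}\langle X^\eps_{j\tau}\rangle^2\Big)\le e^{C\chi^2/\eps^2}\,\BE e^{C\chi^2\|W\|_{T+1}^2}.
\]
If $\chi^2\le c$ with $c$ small, the last expectation is at most $e^{C\chi^2}$, by Jensen's inequality and the Gaussian tail of $\|W\|_{T+1}$. The exponents $\alpha$ and $1-\alpha$ give the two bounds in \eqref{E:renyi}.

With $\alpha=2$, \eqref{E:renyi} shows that the total variation distance between $\mu^\eps$ and $\mu^{\eps,\delta}$ is at most $C\sqrt\theta/\eps^2$. Couple the grid values maximally, and fill in each path according to its conditional law. If $X$ is either loop and $\bar X$ is its linear interpolation on the grid, then
\[
\|X-\bar X\|_T\le C\eps^2(1+\|W\|_{T+1})+C\eps\max_{j<N}\sup_{v\le\tau}|W_{j\tau+v}-W_{j\tau}| .
\]
Hence, for all $\rho>0$,
\begin{equation}\label{E:interp}
\BP(\|X-\bar X\|_T>\rho)\le C\eps^{-2}\exp(-c\rho^2/\eps^4).
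\end{equation}
Taking $\rho=\frac12\eps^2\log(1/\eps)$ proves \eqref{E:coupling}, and Theorem \ref{T:R1} is an immediate consequence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:LD}(i)]
For any Borel set $E$ of paths, \eqref{E:renyi} and H\"older's inequality give
\[
\eps^2\log\BP(\bar X^{\eps,\delta}\in E)\le C_\alpha\theta/\eps^2+(1-1/\alpha)\,\eps^2\log\BP(\bar X^\eps\in E),
\]
and likewise with the loops interchanged. Letting $\eps\searrow0$ and then $\alpha\to\infty$, we see that $\bar X^\eps$ and $\bar X^{\eps,\delta}$ satisfy the same large deviation bounds. By \eqref{E:interp}, each loop is exponentially equivalent to its interpolation. Exponential equivalence preserves a large deviation principle with a good rate function \cite[Theorem 4.2.13]{DZ}.
\end{proof}

\section{Separation of the two loops: Regimes 2 and 3}\label{S:Separation}

Throughout this section, $n\ge2$. Theorems \ref{T:R23} and \ref{T:LD}(ii) will follow from the next proposition, in which the feedback is allowed to depend on $\eps$ and $\delta$.

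\begin{pro}\label{P:sep}
There exist $x_0\in\BR^n$, $u_*\in\BR^m$, $T,C>0$ and distinct Lipschitz paths $\gamma_\pm:[0,T]\to\BR^n$, depending only on $A,B$, with the following property. Given $\eta>0$, let $M$ be sufficiently large, and then let $\eps,\delta$ be sufficiently small, with $\theta\ge M^4\eps^4$. Put $\rho\triangleq CM^{-1/2}\min\{1,\sqrt\theta/\eps\}$. Then there are a feedback with $|\kappa|\le4$ and $\kappa(x_0)=u_*$, and a labelling $\{\gamma,\gamma'\}=\{\gamma_+,\gamma_-\}$, such that
\[
\BP(\|X^\eps-\gamma\|_T>\rho)\le\eta,\qquad\BP(\|X^{\eps,\delta}-\gamma'\|_T>\rho)\le\eta .
\]
If $\theta\ge\eps^2$, the first probability is at most $e^{-c/\eps^2}$, with $c>0$ independent of $\eps,\delta$.
\end{pro}

The feedback has two stages. A rapidly oscillating stage gives a small effective drift to one loop but not to the other (Lemma \ref{L:drift}). A relay then amplifies the difference.

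We first fix $x_0$, a constant input $u_0$, row vectors $\ell,w$, and a unit vector $\se\in\BR^m$.
\begin{itemize}
\item If $r=1$, then $B$ has rank $n\ge2$. Choose $\ell,w$ so that $\sff\triangleq(\ell B)^\top$ and $\se\triangleq(wB)^\top$ are orthonormal, and put $x_0\triangleq0$, $u_0\triangleq3\sff$.
\item If $r\ge2$, choose $\ell\ne0$ with $\ell A^jB=0$ for $j\le r-2$. Then $\ell A^{r-1}B\ne0$, so there is $x_0$ with $\ell Ax_0=1$. Put $u_0\triangleq0$ and choose $w$ so that $\se\triangleq(wB)^\top$ is a unit vector. Subtracting a multiple of $\ell$ from $w$, we may assume that $wAx_0=0$.
\end{itemize}
In both cases $\ell B\se=0$ and $|\ell B|\le1$. On a small closed ball $\mathcal O$ centered at $x_0$, we have
\begin{equation}\label{E:ball}
\ell(Ax+Bu_0+Bu)\ge1/2\quad\text{for }|u|\le1,\qquad|w(Ax+Bu_0)|\le1/2 .
\end{equation}

Next, we choose a time scale $L$. Let $\theta'\triangleq\min\{\theta,\eps^2\}$, so that $\theta'\ge M^4\eps^4$ for small $\eps$.
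\begin{itemize}
\item \emph{Case A:} $\delta\ge\theta'/M^2$. Put $L\triangleq\theta'/M^3$. Then $\delta\ge ML$.
\item \emph{Case B:} $\delta<\theta'/M^2$. Put $L\triangleq\theta'/M$. Then $M\delta\le L\le\theta/M$. This case occurs only for periodic sampling with $r\ge2$.
\end{itemize}
The size of the drift and the wave number will be
\[
\beta\triangleq\sqrt L/\eps,\qquad\nu\triangleq1/(\eps\sqrt L)=\beta/L .
\]
From the definitions,
\begin{equation}\label{E:beta}
\sqrt M\eps\le M^{-3/2}\sqrt{\theta'}/\eps\le\beta\le M^{-1/2}\sqrt{\theta'}/\eps,\qquad\delta/\beta^2\le M^3\max\{\delta,\eps^2\}.
\end{equation}
In particular $\beta\le M^{-1/2}$, and $\sqrt\delta=o(\beta)$ as $\eps,\delta\to0$ with $M$ fixed. We also record that
\begin{equation}\label{E:gaps}
\BE\sum_{t_k\le1}\Delta_k^2\le4\delta .
\end{equation}
Hence the largest gap $\Delta^*\triangleq\max_{t_k\le1}\Delta_k$ is $o(\beta)$ in probability.

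For a feedback $\kappa=u_0+\upsilon$, let $U_t\triangleq\int_0^t\upsilon(X_{\pi(v)})\,dv$. Here $X$ is either loop; for the continuous one we read $\pi(v)=v$ and $\Delta^*=0$. In the next lemma and the proof of Proposition \ref{P:sep}, the constants $C$ and those in $O(\cdot)$ depend only on $A,B$, while $c$ may also depend on the parameter $s$.

\begin{lem}\label{L:drift}
There exist $b,C>0$ such that the following holds for each sufficiently small $s>0$ and each $\eta>0$, if $M$ is sufficiently large and then $\eps,\delta$ are sufficiently small. Put $\iota\triangleq1$ in Case A and $\iota\triangleq0$ in Case B. There is a Borel map $\upsilon$ with $|\upsilon|\le1$, whose value at $x_0$ depends only on $A,B$, such that
\begin{align*}
\BP\Big(\sup_{t\le2s}|U_t-\iota b\beta t\,\se|>Cs^2\beta\Big)&\le e^{-c/\eps^2}&&\text{for the continuous loop,}\\
\BP\Big(\sup_{t\le2s}|U_t-(1-\iota)b\beta t\,\se|>Cs^2\beta\Big)&\le\eta&&\text{for the sampled loop.}
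\end{align*}
\end{lem}

We treat $r=1$ and $r\ge2$ separately. In both proofs we take $M\ge s^{-2}$, so that $\beta\le s$. Since the input is bounded, outside an event of probability $Ce^{-c/\eps^2}$ we have
\begin{equation}\label{E:near}
\|X-x_0\|_{2s}\le Cs .
\end{equation}

\begin{proof}[Proof of Lemma \ref{L:drift} for $r=1$]
We are in Case A. Take $b=1$ and
\[
\upsilon(x)\triangleq\se\cos(\nu\ell x)-\sff\sin(\nu\ell x),
\]
and put $\Theta_t\triangleq\nu\ell X_t$. For the continuous loop, $d\Theta=\nu(\ell AX+3-\sin\Theta)\,dt+L^{-1/2}\sff\cdot dW$. For $j=1,2$, Ito's formula gives
\begin{equation}\label{E:ito}
\int_0^te^{ij\Theta}dv=\frac{2i\beta}j\int_0^t(\ell AX+3-\sin\Theta)e^{ij\Theta}dv+\frac{2i\eps\beta}j\int_0^te^{ij\Theta}\,\sff\cdot dW+O(L).
\end{equation}
Outside an event of probability $Ce^{-c/\eps^2}$, \eqref{E:near} holds and the martingale terms are at most $s^2\beta$ on $[0,2s]$. Since $L=\eps^2\beta^2$, the left side of \eqref{E:ito} is then $O(s\beta)$ for $j=1,2$. Insert these bounds in the right side for $j=1$, using $\ell AX=O(s)$ and $-2ie^{i\Theta}\sin\Theta=1-e^{2i\Theta}$. We obtain $\int_0^te^{i\Theta}dv=\beta t+O(s^2\beta)$, which is the first assertion.

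For the sampled loop, put $\xi_k\triangleq\exp(i\Theta_{t_k})$, and let $\BE_k$ denote expectation given the past up to $t_k$. Given also $\Delta_k=\Delta$, the increment $\Theta_{t_{k+1}}-\Theta_{t_k}$ is Gaussian. Its variance is $V(\Delta)=\ell\Gamma_\Delta\ell^\top/L\ge(\Delta\wedge1)/(CL)$, and its mean is $O(\nu\Delta e^{|A|\Delta}\langle X_{t_k}\rangle)$. For either law of the gaps,
\[
a\triangleq\BE e^{-V(\Delta)/2}\le CL/\delta\le1/2,\qquad\nu\,\BE\left[\Delta e^{|A|\Delta-V(\Delta)/2}\right]\le C\nu L^2/\delta\le C\beta/M .
\]
Hence $\BE_k\xi_{k+1}=a\xi_k+O(\langle X_{t_k}\rangle\beta/M)$. Now write
\[
\sum_{k<J}\Delta_k\xi_k=\sum_{k<J}(\Delta_k-\delta)\xi_k+\frac\delta{1-a}\Big[\xi_0-\xi_J+\sum_{k<J}(\xi_{k+1}-a\xi_k)\Big],
\]
and stop at the first $J$ with $t_J>2s$. The first sum on the right is a martingale with variance $O(\delta)$, and so is $\delta\sum_{k<J}(\xi_{k+1}-\BE_k\xi_{k+1})$. Also $\BE\sum_{t_k\le2s}\langle X_{t_k}\rangle\le C/\delta$. Doob's inequality and \eqref{E:gaps} give
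\begin{equation}\label{E:nodrift}
\BE\|U\|_{2s}\le C(\beta/M+\sqrt\delta),
\end{equation}
and the second assertion follows from Markov's inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:drift} for $r\ge2$]
\emph{Step 1: the feedback.} Shrink $\mathcal O$ so that $1/2\le\ell Ax\le2$ there and the implicit function theorem applies as follows. For $x\in\mathcal O$ and each integer $j\ge1$ with $4jL\in\ell(\mathcal O-x_0)$, the equation $\ell(e^{-\psi A}x-x_0)=4jL$ has a unique small solution $\psi=\psi_j(x)$, and $\ell(x-x_0)-4jL$ lies between $\psi_j(x)/2$ and $2\psi_j(x)$. The function $\psi_j$ is an exact clock for the free flow: locally, $\psi_j(e^{tA}x)=t+\psi_j(x)$. The sets $Z_j\triangleq\{x\in\mathcal O:0\le\psi_j(x)<L\}$ are disjoint and do not contain $x_0$. Define
\[
\upsilon(x)\triangleq\se\sum_j\ind_{Z_j}(x)\cos\big(\zeta_j+\nu wx-\omega\psi_j(x)\big),\qquad
\omega\triangleq\begin{cases}1/L&\text{in Case A,}\\ 1/L+2\pi/\delta&\text{in Case B.}\end{cases}
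\]
We take the phases $\zeta_j$ to be independent and uniform on $[0,2\pi)$, and prove the two bounds on average over them. This suffices: by Markov's inequality, there is a deterministic choice for which both probabilities are at most three times their averages.

Let $\varrho$ be the hitting time of $\partial\mathcal O$, and $\sigma_j$ that of $\{\ell(x-x_0)=4jL\}$. Since $\ell B=0$, the coordinate $\ell X$ increases at a rate in $[1/2,2]$ up to time $\varrho$. Call $j$ \emph{admissible} if $\sigma_j\le2s$ and $X$ stays in the concentric ball of half the radius of $\mathcal O$ up to time $\sigma_j$. Admissible indices satisfy $j\le s/L$. For such $j$, put
\[
S_j\triangleq(\sigma_{j+1}\wedge\varrho)-\sigma_j\le8L,\qquad Y_j\triangleq\int\ind\{\sigma_j\le\pi(t)<\sigma_j+S_j\}\,\se\cdot\upsilon(X_{\pi(t)})\,dt,
\]
and put $Y_j\triangleq0$ otherwise. On the event \eqref{E:near}, for small $s$ and $t\le2s$,
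\begin{equation}\label{E:blocks}
\Big|U_t-\se\sum_{\sigma_j\le t}Y_j\Big|\le8L+\Delta^*,\qquad4L\,\#\{j:\sigma_j\le t\}=t+O(s^2+L).
\end{equation}
Let $\GG_j$ be generated by all the sampling times, the path up to $\sigma_j$, and $\zeta_1,\dots,\zeta_{j-1}$. Then $Y_j$ is $\GG_{j+1}$-measurable. The phase $\zeta_j$ is independent of $\GG_j$, because it does not enter the dynamics before $\sigma_j$.

\emph{Step 2: change of measure in one block.} Condition on $\GG_j$, with $j$ admissible. Measure time from $\sigma_j$ and put $z\triangleq X_{\sigma_j}$. Let $\BP^0$ be the law with zero input from this moment on. Under $\BP^0$,
\[
X_t=e^{tA}(z+R_t),\qquad R_t\triangleq\eps\int_0^te^{-vA}B\,dW_v,
\]
where $W$ now denotes a $\BP^0$-Brownian motion, independent of $\zeta_j$. Up to time $S_j$, the true law has density $D=\exp(I-\frac12\langle I\rangle)$, where $I\triangleq\eps^{-1}\int_0^{S_j}\upsilon(X_{\pi(t)})\cdot dW_t$. Since $\langle I\rangle\le8\beta^2$, we have
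\begin{equation}\label{E:D}
\|D-1\|_{L^2(\BP^0)}\le C\beta,\qquad\|D-1-I\|_{L^2(\BP^0)}\le C\beta^2 .
\end{equation}
Put $W^\se\triangleq\se\cdot W$, $\zeta\triangleq\zeta_j+\nu wz$, and
\[
\varphi_t\triangleq\ind\{0\le\pi(t)<S_j,\ X_{\pi(t)}\in Z_j\}\exp\left(i\nu w(X_{\pi(t)}-z)-i\omega\psi_j(X_{\pi(t)})\right).
\]
Then $Y_j=\re(e^{i\zeta}\int\varphi\,dt)$ and $I=I_0+\eps^{-1}\re(e^{i\zeta}\int_0^{S_j}\varphi\,dW^\se)$. The term $I_0$ comes from an input held over from before $\sigma_j$, and does not involve $\zeta$.

\emph{Step 3: the continuous loop, and the sampled loop in Case B.} Here $\varphi$ vanishes outside $[0,9L]$, so $|Y_j|\le9L$. Using \eqref{E:D} and averaging over $\zeta$, we get
\begin{equation}\label{E:mean}
\BE[Y_j|\GG_j]=\frac1{2\eps}\re\BE^0\Big[\int\varphi\,dt\int_0^{S_j}\bar\varphi\,dW^\se\Big]+O(\beta^2L).
\end{equation}
The event $\{\|W\|_{8L}\le\sqrt{ML}\}$ has $\BP^0$-probability at least $1-C/M$. On it, for small $\eps$, both $X_t$ and $z+R_t$ stay in the interior of $\mathcal O$ for $t\le8L$, and $S_j\ge2L$. The function $\ell e^{-vA}B$ vanishes to order $r-1$ at $v=0$, so integration by parts gives
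\[
|\psi_j(X_t)-t|=|\psi_j(z+R_t)|\le2|\ell R_t|\le C\sqrt M\eps L^{r-1/2}.
\]
Moreover, $\omega\eps L^{r-1/2}\le CM^{-3/2}$. In Case A, the left side is at most $\eps$. In Case B, it is at most $C\eps L^{r-1/2}/\delta=C(L/\theta)^{r-1/2}$, by \eqref{E:theta}. On the same event, we therefore have
\[
|\psi_j(X_t)-t|\le\frac C{M\omega}\le\frac{CL}M,\qquad\nu w(X_t-z)=\frac{W^\se_t}{\sqrt L}+O(\beta),\qquad t\le8L .
\]
It follows that
\begin{equation}\label{E:phi}
\BE^0\int|\varphi_t-\varphi^0_t|^2dt\le\frac{CL}M,\qquad\varphi^0_t\triangleq a\,\ind_{[0,L)}(t)\exp\Big(\frac{iW^\se_t}{\sqrt L}-i\omega't\Big),
\end{equation}
and the same holds with $\varphi_t\ind\{t<S_j\}$ in place of $\varphi_t$. For the continuous loop, $a=1$ and $\omega'=\omega$. For the sampled loop in Case B, $a=e^{2\pi i\sigma_j/\delta}$ and $\omega'=1/L$. Indeed, $e^{-i\omega t}=ae^{-it/L}$ at every sampling instant, and replacing $\pi(t)$ by $t$ afterwards contributes only $O(\delta)=O(L/M)$ to \eqref{E:phi}. This is where the wave is aliased.

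Gaussian integration by parts gives, for $t<L$,
\[
\BE^0\Big[\varphi^0_t\int_0^L\bar\varphi^0\,dW^\se\Big]=\frac i{\sqrt L}\int_0^te^{-v/(2L)-i\omega'v}\,dv .
\]
By \eqref{E:mean}, \eqref{E:phi} and the Ito isometry,
\[
\BE[Y_j|\GG_j]=\beta L\left(\Phi(\omega'L)+O(M^{-1/2})\right),\qquad\Phi(y)\triangleq\frac12\int_0^1(1-v)e^{-v/2}\sin(yv)\,dv .
\]
Clearly $\Phi(1)>0$ and $|\Phi(y)|\le C/y$. We have $\omega'L=1$ for the continuous loop in Case A and for the sampled loop in Case B, whereas $\omega'L\ge M$ for the continuous loop in Case B. By Azuma's inequality, the partial sums of $Y_j-\BE[Y_j|\GG_j]$ stay below $s^2\beta$ in absolute value, except with probability $2e^{-c\beta^2/L}=2e^{-c/\eps^2}$. Together with \eqref{E:blocks}, this proves the assertion in these three situations, with $b\triangleq\Phi(1)/4$.

\emph{Step 4: the sampled loop in Case A.} Now $Y_j$ is a sum of terms $\Delta_k\ind\{t_k<\sigma_j+S_j\}\,\se\cdot\upsilon(X_{t_k})$, over the $t_k\in[\sigma_j,\sigma_j+8L]$. Each term has $\BP^0$-mean zero, so by \eqref{E:D} its conditional mean is $O(\beta\Delta_k)$. For the first of these $t_k$, the conditional mean is exactly zero, since $\zeta_j$ has not yet acted on the state. The others satisfy $\Delta_{k-1}\le8L$. Each $t_k$ lies in at most five of the intervals, so
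\[
\sum_j\big|\BE[Y_j|\GG_j]\big|\le C\beta\sum_{0<t_k\le1}\Delta_k\ind\{\Delta_{k-1}\le8L\}.
\]
The right side vanishes for periodic sampling, and has mean at most $C\beta L/\delta\le C\beta/M$ for Poisson sampling. Next, $|Y_j|$ is at most $8L$ plus the gap following the last sample in $[\sigma_j,\sigma_j+S_j)$, if there is one. Hence $\BE\sum_jY_j^2\le C(L+\delta)\le C\delta$ by \eqref{E:gaps}. By Doob's inequality, the maximal partial sum of the $Y_j$ obeys the bound in \eqref{E:nodrift}. Markov's inequality and \eqref{E:blocks} complete the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:sep}]
Fix a small $s>0$, depending only on $A,B$, and put $T\triangleq2s$. Let $x(t)$ be the noiseless trajectory from $x_0$ with input $u_0$. Let $\gamma_\pm$ be the noiseless trajectories with input $u_0$ on $[0,s]$ and $u_0\pm\se$ on $[s,2s]$. They are distinct because $wB\se=1$. With $\upsilon$ from Lemma \ref{L:drift}, applied with $\eta/2$, define
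\[
y(x)\triangleq w(x-x(s))-\tfrac12b\beta s,\qquad
\kappa(x)\triangleq u_0+\begin{cases}\upsilon(x)&\text{if }\ell x<\ell x(s),\\ \se\sgn y(x)&\text{if }\ell x\ge\ell x(s).\end{cases}
\]
Let $X$ be either loop, and let $\sigma$ be its entrance time into $\{\ell x\ge\ell x(s)\}$. Up to time $\sigma$, $X$ has the same law as under the feedback $u_0+\upsilon$. Let $b'\in\{b,0\}$ be the drift coefficient which Lemma \ref{L:drift} assigns to this loop, and consider the event
\begin{equation}\label{E:good}
\sup_{t\le\sigma\wedge T}|U_t-b'\beta t\,\se|\le Cs^2\beta,\qquad\eps\|W\|_T\le s^2\beta,\qquad\Delta^*\le s^2\beta .
\end{equation}
The middle condition fails with probability at most $Ce^{-c\beta^2/\eps^2}\le Ce^{-cM}$, by \eqref{E:beta}. So \eqref{E:good} has probability at least $1-\eta$. If $\theta\ge\eps^2$, then $\beta\ge M^{-3/2}$, and for the continuous loop \eqref{E:good} fails with probability exponentially small in $\eps^{-2}$.

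We now argue on the event \eqref{E:good}. For small $s$, the path stays in $\mathcal O$ up to time $T$. Variation of constants and integration by parts give
\[
X_t=x(t)+b'\beta tB\se+O(s^2\beta),\qquad t\le\sigma\wedge T .
\]
Since $\ell B\se=0$ and $\ell\dot x\ge1/2$, it follows that $\sigma=s+O(s^2\beta)$. Put $\sigma'\triangleq\sigma+5s^2\beta$. For $t\in[\sigma,\sigma']$ we then have
\[
\pm y(X_t)=\tfrac12b\beta s+O(s^2\beta)\ge\tfrac14b\beta s,
\]
where the sign is $+$ if $b'=b$ and $-$ if $b'=0$. By \eqref{E:ball}, $\ell X_t-\ell x(s)\ge(t-\sigma)/2-2s^2\beta$ for $t\ge\sigma$. So from time $\sigma'$ on, the input is computed by the relay. As long as $y(X)$ has not vanished, the input after $\sigma'$ is $u_0\pm\se$, and \eqref{E:ball} gives
\[
\pm y(X_t)\ge\tfrac14b\beta s+\tfrac12(t-\sigma')-2s^2\beta>0 .
\]
By continuity, $y(X)$ does not vanish on $[\sigma',T]$. The integrated input thus differs from that of $\gamma_\pm$ by $O(\beta)$ throughout $[0,T]$. Hence $\|X-\gamma_\pm\|_T\le C\beta\le\rho$, with opposite signs for the two loops.
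\end{proof}

To treat the critical regimes, we use a scaling. For $a\ge1$, if $X$ is a loop with noise size $\eps/a$ and feedback $\kappa$, then $aX$ is a loop with noise size $\eps$ and feedback $a\kappa(\cdot/a)$. Also
\begin{equation}\label{E:scale}
\theta(\eps,\delta)\le\theta(\eps/a,\delta)\le a\,\theta(\eps,\delta).
\end{equation}
So, at the price of a larger bound on the feedback, the ratios $\theta/\eps^4$ and $\theta/\eps^2$ may be multiplied by an arbitrarily large constant.

\begin{proof}[Proof of Theorem \ref{T:LD}(ii)]
After scaling, $\theta\ge\eps^2$ along a sequence. Apply Proposition \ref{P:sep} with $\eta=1/2$ and with $M$ so large that $CM^{-1/2}\le\frac14\|\gamma_+-\gamma_-\|_T$. Along a subsequence the labelling is constant, and the stated bounds hold with $\rho=\frac14\|\gamma_+-\gamma_-\|_T$. A common rate function would have infimum zero on the closed ball of radius $\rho$ about $\gamma'$, and infimum at least $c$ on the open ball of radius $2\rho$. This is impossible.
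\end{proof}

\begin{proof}[Proof of Theorem \ref{T:R23}]
Proposition \ref{P:sep} provides a sequence $\eps_j\searrow0$, feedbacks $\kappa_j$, and radii $\rho_j\to0$, with failure probabilities at most $\eta_j$. In Regime 3, we let $M\to\infty$ slowly and get $\eta_j\to0$. In Regime 2, we fix $M$ for $\eta_j=\eta/2$ and scale so that $\theta\ge M^4\eps^4$; here $\rho_j\to0$ because $\theta=O(\eps^4)$, by \eqref{E:scale}. We may assume that the labelling $\gamma,\gamma'$ does not depend on $j$. It remains to merge the $\kappa_j$ into one feedback.

Let $\mathcal N_j$ be the closed $2\rho_j$-neighborhood of the union of the curves $\gamma_\pm$. This union is compact, and it has Lebesgue measure zero because $n\ge2$. At positive times the state has a density, also conditionally on the sampling times. By dominated convergence, we can therefore pass inductively to a subsequence such that $\rho_j$ decreases and, for both loops with data $(\eps_j,\kappa_j)$,
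\begin{equation}\label{E:thin}
\BE\int_0^T\ind\left\{X_{\pi(t)}\in\mathcal N_{j+1}\setminus\{x_0\}\right\}dt\le\eps_j^2/j^2 .
\end{equation}
Define $\kappa\triangleq\kappa_j$ on $\mathcal N_j\setminus\mathcal N_{j+1}$ for each $j$, and $\kappa\triangleq u_*$ at all remaining points, which include $x_0$.

Let $\tilde\kappa_j$ equal $\kappa$ on $\mathcal N_j$ and $\kappa_j$ elsewhere. It differs from $\kappa_j$ only on $\mathcal N_{j+1}\setminus\{x_0\}$, and by at most $8$. By Girsanov's theorem and \eqref{E:thin}, at noise size $\eps_j$ the relative entropy of the law under $\kappa_j$ with respect to that under $\tilde\kappa_j$ is at most $32/j^2$. By Pinsker's inequality, probabilities change by at most $4/j$. Finally, a path within $\rho_j$ of $\gamma$ or $\gamma'$ never leaves $\mathcal N_j$, so these events have the same probabilities under $\tilde\kappa_j$ and under $\kappa$. For the single feedback $\kappa$ and $\eps=\eps_j$, we conclude that
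\[
\BP(\|X^\eps-\gamma\|_T>\rho_j)\le\eta_j+4/j,\qquad\BP(\|X^{\eps,\delta}-\gamma'\|_T>\rho_j)\le\eta_j+4/j .
\]
Both assertions follow after discarding finitely many $j$.
\end{proof}

\section{Example}\label{S:Example}

Consider the linearized inverted pendulum used in \cite{DP1},
\[
A=\begin{bmatrix}0&1\\0.5&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},
\]
with a bounded measurable torque law. If independent noises act on both the angle and the angular velocity, then by Remark \ref{R:source} periodic sampling with $\delta=o(\eps^4)$ reproduces the limits and fluctuations of the continuous loop.

If the noise is only a random torque, then $r=2$ and $\theta=(\delta/\eps)^{2/3}$ for periodic sampling. The construction of Section \ref{S:Separation} applies with $\ell=(1,0)$, $w=(0,1)$ and $x_0=(0,1)^\top$, the angle serving as the clock. For $\delta=\eps^6$ we have $\theta=\eps^{10/3}$, which is Regime 3. So there is a torque law for which the two loops converge to different trajectories along a sequence of noise levels. Since $\theta=o(\eps^2)$, this discrepancy is invisible at the level of large deviations. By contrast, Poisson sampling with the much \emph{longer} mean gap $\delta=\eps^5$ is in Regime 1, and reproduces the continuous loop for every bounded measurable torque law.

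\section{Conclusions}\label{S:Conclusions}

For controllable linear plants of dimension at least two with noise in the input channels, we have found the exact order of the sampling period below which a zero-order hold preserves the small-noise behavior of every bounded measurable feedback on finite time intervals. For periodic sampling it depends on the plant only through the controllability index, and for Poisson sampling it does not depend on the plant at all.

Several questions remain. For $n=1$ we have proved only sufficiency. We do not know whether the large deviation thresholds remain sharp for a feedback independent of $\eps$. It would also be interesting to treat state-dependent noise, and to decide whether some other sampling schedule improves on $\eps^4$.

\end{document}
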